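\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\xx}{\mathcal{X}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Steepest descent with symmetric noise]{Stochastic Steepest Descent with Symmetric Noise: the Monte Carlo Rate in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{90C15, 46B07, 62G05, 65C05}
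\keywords{steepest descent, Banach spaces, symmetric noise, cotype, oracle complexity}

\begin{abstract}
In a Hilbert space, an $\eps$-stationary point of a smooth functional can be found from $\mathcal O(\eps^{-4})$ random derivatives. In a Banach space the known exponents depend on the geometry, because averaging may reduce the noise slowly or not at all. We show that this dependence largely disappears when the noise is symmetric. Some method has a finite sample complexity if and only if the dual space has finite cotype, and the complexity is then polynomial. In every infinite-dimensional superreflexive space it is $\eps^{-4+o(1)}$, however poor the moduli of convexity and smoothness. It is of exact order $\eps^{-4}$ when the dual is a Banach lattice of finite cotype, which covers $L^p$ for $1<p\le\infty$. The upper bounds are attained by steepest descent with a nonlinear estimate of the derivative, and the lower bounds hold for all randomized methods. The main step is to estimate the centre of an unknown symmetric law at essentially the Monte Carlo rate, in spaces where the sample mean is polynomially slower.
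\end{abstract}

\maketitle

\section{Introduction}

Let $\xx$ be a real Banach space, and consider the minimization of $\JJ(u)=\E[j(\xi,u)]$ over $u\in\xx$, given samples of the random derivative $g(\xi,u)=j_u(\xi,u)\in\xx^*$. Without convexity, the natural task is:
\begin{equation}\label{eq:prob}
\mbox{Find a random point } \hat u\in\xx \mbox{ with } \E\|\JJ'(\hat u)\|_{\xx^*}\le\eps .
\end{equation}
In a Hilbert space, stochastic gradient descent solves \eqref{eq:prob} with $\mathcal O(\eps^{-4})$ samples \cite{GL13}. This is the product of $\eps^{-2}$ descent steps and the Monte Carlo cost $\eps^{-2}$ of one derivative.

Motivated by PDE-constrained and shape optimization, Chada and Herbert \cite{CH23} introduced the stochastic steepest descent method (SSD) for Banach spaces. It moves from $u_n$ along a minimizer $v_n$ of $g(\xi_n,u_n)$ over the unit ball. Their convergence theorem controls
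\[
\KK_n=\E\big[\JJ'(u_n)[v_n]\,\big|\,\mathcal F_n\big]
\]
under the hypothesis $\KK_n\le0$, where $\mathcal F_n$ is the history before the $n$th draw. They ask for general conditions which imply this hypothesis, and they leave Banach space counterparts of the Hilbert space rates to future work.

One such condition is that the noise $g(\xi,u)-\JJ'(u)$ be symmetric. This gives $\KK_n\le 0$ in every Banach space (Proposition \ref{prop:single}). It does not make the SSD converge to a stationary point, as the one-dimensional example of \cite{CH23} shows. We therefore ask in which spaces \eqref{eq:prob} can be solved under symmetric noise, by any method, and at what cost.

\subsection{Literature review}
For general noise of bounded variance, the exponent $4$ is optimal in Hilbert space \cite{ACD23,CDHS20}. Cutkosky and Mehta \cite{CM21} treat normalized momentum methods in $2$-uniformly convex spaces. H\"ubler, Pethick and Sra \cite{HPS26} obtain $\mathcal O(\eps^{-2-q})$ in $q$-uniformly convex spaces, so that the exponent in $L^p$, $p\ge2$, is $2+p$. They also prove that no dimension-free bound exists for the spectral norm; see also \cite{ZL26}. These upper bounds rest on averaging, which does not benefit from symmetry. Indeed, if the noise is uniform on a very large number of vectors $\pm e_i\in(\ell^p)^*$, then the mean of $n$ samples has norm about $n^{-1/p}$. For $p=\infty$ it does not decay.

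Symmetry is a common hypothesis in finite-dimensional optimization, where it removes the bias of sign or clipping maps and allows heavy tails \cite{BZAA19,JBS23}. Medians of gradients are studied in \cite{SGSG24}. Estimating a centre of symmetry is classical on the line \cite{St75}, and robust Euclidean versions appear in \cite{NST23}. For general norms, the estimators of \cite{LM19,Mi15} improve the confidence of the sample mean, but their bounds retain its typical error. Closest to our estimation problem are the Fr\'echet mean estimators of \cite{BLOR25}, since the Fr\'echet mean of a symmetric law is its centre. That approach relies on quantitative convexity of the squared distance. We are not aware of an earlier characterization of the spaces in which a centre of symmetry can be estimated, or of a rate whose exponent is independent of the geometry.

\subsection{Main Theorem}
Let $N_\xx(\eps)$ be the number of samples that the best method needs for \eqref{eq:prob}, when $\JJ'$ is $L$-Lipschitz, $\JJ(0)-\inf\JJ\le\Delta$, and the noise is symmetric with second moment at most $\sigma^2$ in the norm of $\xx^*$. The law of the noise is unknown and may depend on $u$. Definition \ref{def:N} gives the details.

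\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for every Banach space $\xx$ and all $0<\eps\le c\min\{\sigma,\sqrt{L\Delta}\}$.
\begin{itemize}
\item[(i)] If $\xx^*$ does not have finite cotype, then $N_\xx(\eps)=\infty$.
\item[(ii)] If $\xx^*$ has finite cotype, then there are $\beta=\beta(\xx)<\infty$ and $C=C(\xx,\beta)$ with
\begin{equation}\label{eq:upper}
N_\xx(\eps)\le C\,\frac{L\Delta}{\eps^2}\Big(\frac{\sigma}{\eps}\Big)^{\beta}.
\end{equation}
\item[(iii)] If $\xx$ is superreflexive, then \eqref{eq:upper} holds for every $\beta>2$. If $\xx^*$ is isomorphic to a Banach lattice of finite cotype, then it holds for $\beta=2$.
\item[(iv)] If $\xx$ is infinite-dimensional, then $N_\xx(\eps)\ge cL\Delta\sigma^2\eps^{-4}$.
\end{itemize}
\end{thm}

We point out three consequences.
\begin{itemize}
\item All infinite-dimensional superreflexive spaces have the same optimal exponent, namely $4$. In $L^p$, $p>2$, it replaces the exponent $2+p$ known for general noise.
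\item Reflexivity is not needed. The complexity is of order $\eps^{-4}$ in $L^\infty$ and in spaces of continuous functions, where sample means have no rate at all.
\item The upper bounds come from statistical results of independent interest. In particular, in any superreflexive space the centre of a symmetric law with bounded second moment can be estimated from $n$ samples with error $n^{-1/2+o(1)}$, uniformly over the law.
\end{itemize}

\subsection{Outline}
Section \ref{sec:back} fixes the model, states the method and lists the Banach space facts that we use. Theorem \ref{thm:main} is proved in Section \ref{sec:theory}. Section \ref{sec:app} treats the single-sample SSD and some concrete spaces, and Section \ref{sec:conc} lists what remains open.

\section{Background material}\label{sec:back}

We write $Z=\xx^*$ and $[n]=\{1,\dots,n\}$. Random vectors are strongly measurable, and so almost surely take values in a separable subspace. A random vector $\zeta$ is symmetric if $-\zeta$ has the same law.

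\begin{defn}[Sample complexity]\label{def:N}
An admissible problem consists of a Fr\'echet differentiable $\JJ\colon\xx\to\R$ and random vectors $g(\xi,u)\in Z$, with laws depending measurably on $u$, such that
\begin{itemize}
\item $\JJ'$ is $L$-Lipschitz and $\JJ(0)-\inf\JJ\le\Delta$;
\item for each $u$, $\zeta=g(\xi,u)-\JJ'(u)$ is symmetric and $\E\|\zeta\|^2\le\sigma^2$.
\end{itemize}
A query at $u$ returns $g(\xi,u)$ for a fresh draw $\xi$. We let $N_\xx(\eps)$ be the least $N$ for which some measurable, adaptive, randomized method solves \eqref{eq:prob} with $N$ queries on every admissible problem.
\end{defn}

\begin{defn}[Location exponent]
We say that $Z$ admits the location exponent $\beta$ if there is $C$ with the following property. For each $\eta\in(0,1]$ there is an estimator $\hat\mu$, using at most $C\eta^{-\beta}$ independent copies of $\mu+\zeta$, such that $\E\|\hat\mu-\mu\|\le\eta$ for every $\mu\in Z$ and every symmetric $\zeta$ with $\E\|\zeta\|^2\le1$.
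\end{defn}

By scaling, this property is invariant under isomorphisms. Algorithm \ref{alg:ssd} is the SSD with the single sample replaced by such an estimator. The direction need only be approximately steepest, so it exists in every Banach space.

\begin{algorithm}[h!]
\begin{algorithmic}[1]
\State \textbf{Input:} $u_1=0$, step size $t=\eps/(2L)$, and $N=\lceil 8L\Delta/\eps^2\rceil$.
\For{$n=1,\dots,N$}
\State from fresh queries at $u_n$, compute $\hat g_n$ with $\E[\|\hat g_n-\JJ'(u_n)\|\,|\,\mathcal F_n]\le\eps/8$.
\State choose $v_n$ with $\|v_n\|_\xx\le1$ and $\hat g_n[v_n]\le-\|\hat g_n\|+\eps/4$.
\State set $u_{n+1}=u_n+tv_n$.
\EndFor
\State \textbf{Output:} $\hat u$ drawn uniformly from $u_1,\dots,u_N$.
\end{algorithmic}
\caption{SSD with an estimated centre}\label{alg:ssd}
\end{algorithm}

\begin{defn}[Rounding]
A $\tau$-rounding is a map $\kappa\colon Z\to Z$ with $\|\kappa(z)-z\|\le\tau$, whose restriction to any separable set is Borel and takes countably many values.
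\end{defn}

Roundings exist for every $\tau>0$. By paracompactness, $Z$ has a locally finite open cover by sets of diameter at most $\tau$. Well-order it, and send $z$ to a chosen point of the first set containing $z$. A separable set meets only countably many sets of the cover. Any function of finitely many rounded random vectors is measurable, and this is how we avoid separability assumptions.

The space $Z$ has \emph{cotype} $q\in[2,\infty)$ if there is $C_q$ such that
\begin{equation}\label{eq:cotype}
\Big(\sum_{t=1}^T\|z_t\|^q\Big)^{2/q}\le C_q^2\,2^{-T}\sum_{i\in\{\pm1\}^T}\Big\|\sum_{t=1}^T i_tz_t\Big\|^2
\end{equation}
for all $T$ and $z_1,\dots,z_T\in Z$. The space $\xx$ is \emph{superreflexive} if and only if $\xx^*$ has an equivalent uniformly convex norm \cite{En72}. We use the following classical facts; see \cite{DJT95,LT79}.
\begin{itemize}
\item[(F1)] (Maurey--Pisier \cite{MP76}.) If $Z$ has no finite cotype, then for each $d$ there are $f_1,\dots,f_d\in Z$ with $\frac12\max|a_i|\le\|\sum a_if_i\|\le\max|a_i|$ for all $a\in\R^d$.
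\item[(F2)] (Dvoretzky.) If $\dim Z=\infty$, then for each $d$ there is a linear $A\colon\R^d\to Z$ with $\frac12|w|\le\|Aw\|\le|w|$, where $|\cdot|$ is the Euclidean norm.
\item[(F3)] If $Z$ is uniformly convex, then all the spaces $L^2(\Omega;Z)$ and their ultraproducts are uniformly convex with a common modulus. Moreover $Z$ has some type $p>1$, so that $\|l^{-1}\sum_{i\le l}Y_i\|_{L^2}\le Cl^{1/p-1}\|Y_1\|_{L^2}$ for i.i.d.\ centred $Y_i$.
\item[(F4)] (Pisier \cite{Pi82}.) If $Z$ has type $p>1$, there is $K\ge1$ such that, for any independent $\omega_1,\dots,\omega_l$ and any square-integrable $Z$-valued $F=F(\omega_1,\dots,\omega_l)$,
\[
\Big\|\sum_{i=1}^l\big(\E[F|\omega_i]-\E F\big)\Big\|_{L^2}\le K\|F\|_{L^2}.
\]
This is the $K$-convexity theorem in its form for commuting contractive projections.
\item[(F5)] A Banach lattice of finite cotype is $q$-concave for some $q\in[2,\infty)$, that is, $(\sum\|z_i\|^q)^{1/q}\le C\|(\sum|z_i|^q)^{1/q}\|$. By Krivine's calculus, an inequality between continuous positively $1$-homogeneous functions of finitely many real variables remains true in any Banach lattice.
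\end{itemize}

\section{Theory}\label{sec:theory}

We first reduce the upper bounds to estimation, and then reduce estimation to a Bayesian problem of fixed size. We solve that problem in spaces of finite cotype and in uniformly convex spaces. Lattices and the lower bounds are treated last.

\begin{proposition}\label{prop:descent}
If $\xx^*$ admits the location exponent $\beta$, then Algorithm \ref{alg:ssd} solves \eqref{eq:prob} with a number of queries bounded as in \eqref{eq:upper}.
\end{proposition}
\begin{proof}
Line 3 costs at most $C(8\sigma/\eps)^\beta$ queries. In line 4 we take $v_n$ to be a function of an $\eps/16$-rounding of $\hat g_n$, so the iterates are discrete random vectors. Since
\[
\JJ'(u_n)[v_n]\le-\|\JJ'(u_n)\|+2\|\hat g_n-\JJ'(u_n)\|+\eps/4,
\]
we have $\KK_n\le-\|\JJ'(u_n)\|+\eps/2$. Take expectations in $\JJ(u_{n+1})\le\JJ(u_n)+t\JJ'(u_n)[v_n]+Lt^2/2$ and sum over $n$. This gives $\E\|\JJ'(\hat u)\|\le\eps/2+Lt/2+\Delta/(tN)\le\eps$.
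\end{proof}

\subsection{Estimation with a pool of noise}
Suppose that, besides a batch $\mu+\zeta_1,\dots,\mu+\zeta_n$, we are given a \emph{pool} $a_1,\dots,a_M$ of samples of the noise alone. For a rounding $\kappa$, put
\[
O=\Big(\big(\kappa(a_i)\big)_{i\le M},\ \big(\kappa(a_i-a_j)\big)_{i,j\le M},\ \big(\kappa(\zeta_i-\zeta_j)\big)_{i,j\le n}\Big).
\]
This can be computed without knowing $\mu$. Predicting $\zeta_1$ from $O$ amounts to estimating $\mu$.

\begin{defn}
An $(n,r)$-rule consists of an integer $M\ge0$, a rounding $\kappa$ and a $Z$-valued function $h$, such that
\begin{equation}\label{eq:rule}
\E\|\zeta_1-h(O)\|^2\le r^2\big(1+\E\|\zeta_1\|^2\big)
\end{equation}
whenever all the $a_i$ and $\zeta_i$ are independent with a common symmetric law $P$.
\end{defn}

The next lemma shows that symmetry supplies the pool, and that the size of the pool has no effect on the exponent.

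\begin{lem}\label{lem:amplify}
If an $(n,r)$-rule exists with $\rho:=\sqrt2\,r<1$, then $Z$ admits the location exponent $\log(2n)/\log(1/\rho)$.
\end{lem}
\begin{proof}
We build samples of levels $l=0,1,\dots$, those of level $0$ being the data. Conditionally on the pools drawn at lower levels, the samples of level $l$ will be i.i.d.\ and symmetric about $\mu$. Their unconditional mean square error will be at most $s^2$, where $s=\rho^l$.

Let $x,x'$ be two samples of level $l$. By symmetry, $(x-x')/2$ has the same conditional law as $(x+x')/2-\mu$. Draw, once only, a pool of $M$ such half-differences. To produce a sample of level $l+1$, draw $n$ fresh half-sums $x_i=\mu+\zeta_i$. Form $O$ from the pool and this batch, both divided by $s$. Form $O^-$ in the same way with the batch negated. Return $x_1-\frac s2(h(O)-h(O^-))$. Its error is
\[
\tfrac12\big(\zeta_1-sh(O)\big)-\tfrac12\big(-\zeta_1-sh(O^-)\big).
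\]
This is odd in $(\zeta_i)$, and hence symmetric given the pools. The two brackets have the same law. Applying \eqref{eq:rule} conditionally on the earlier pools and then averaging, we bound the mean square error by $r^2(s^2+s^2)=\rho^2s^2$.

One sample of level $l$ costs $(2n)^l$ data, and the pools below it cost $\sum_{i<l}2M(2n)^i\le2M(2n)^l$. Take the least $l$ with $\rho^l\le\eta$.
\end{proof}

By a \emph{prior} we mean a finitely supported probability measure on the finitely supported symmetric laws on $Z$. Under a prior, $P$ is drawn first, and the samples are then i.i.d.\ with law $P$.

\begin{lem}\label{lem:minimax}
Fix $n,r,M$ and $\kappa$. If no $h$ makes these an $(n,r)$-rule, then there is a prior under which $\E\|\zeta_1-h(O)\|^2\ge r^2(1+\E\|\zeta_1\|^2)$ for every $h$.
\end{lem}
\begin{proof}
Suppose that there is no such prior. Let $R(h,P)$ be the left side of \eqref{eq:rule} minus the right side. For finitely supported $P$, it is a convex, weak-$*$ lower semicontinuous function of finitely many values of $h$. Given finitely supported symmetric $P_1,\dots,P_l$, the convex set
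\[
\{y\in\R^l:\ \text{for some $h$, } y_i\ge R(h,P_i)\text{ for all }i\}
\]
meets the open negative orthant, since a separating functional would give a prior. So some $h$ has $R(h,P_i)\le0$ for all $i$.

Each possible value $o$ of $O$ has positive probability under some finitely supported symmetric $P_o$. The inequality $R(h,P_o)\le0$ confines $h(o)$ to a closed ball $B_o\subset\xx^*$. The sets $\{R(\cdot,P)\le0\}$, for finitely supported $P$, are closed in the weak-$*$ compact product $\prod_oB_o$. They have the finite intersection property: add to a finite family the laws $P_o$ for the finitely many values $o$ that it involves. Hence one $h$ satisfies \eqref{eq:rule} for every finitely supported symmetric $P$.

For a general symmetric $P$, draw $z_1,\dots,z_l$ from $P$, apply \eqref{eq:rule} to $\frac1{2l}\sum_i(\delta_{z_i}+\delta_{-z_i})$, and average. With probability tending to one as $l\to\infty$, the $M+n$ sampled indices are distinct. Given this event, the sample is i.i.d.\ with law $P$. Since the loss is non-negative, \eqref{eq:rule} follows for $P$.
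\end{proof}

Under a prior we predict $\zeta_1$ by conditional expectations, as in Pitman's estimator \cite{Pit39}.

\subsection{Spaces of finite cotype}

\begin{proposition}\label{prop:cotype}
If $Z$ has cotype $q$, then a $(2^T,3C_qT^{-1/q})$-rule exists for every $T\ge1$.
\end{proposition}
\begin{proof}
Take $M=0$ and a $1/(2T)$-rounding. Index the batch by $i\in\{\pm1\}^T$, and let $1$ denote a fixed index. Fix a prior, let $\nu$ be the joint law of $(\zeta_i)$, and put $s^2=1+\E\|\zeta_1\|^2$. The law $\nu$ is invariant under changing the sign of any coordinate.

Start from $\zeta^0\sim\nu$. At step $t\in[T]$, let $w=(i_t\zeta_i^{t-1})_i$, draw $w'$ from $\nu$ conditioned on $O(w')=O(w)$, and set
\[
\zeta^t=(i_tw_i')_i,\qquad d_t=w_1'-w_1 .
\]
Then $w$, $w'$ and $\zeta^t$ all have law $\nu$. Since $O(w')=O(w)$, we have $\|w_i'-w_i-d_t\|\le1/T$ for each $i$. Summing over the steps gives
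\[
\Big\|\sum_{t}i_td_t\Big\|_{L^2}\le\|\zeta^T_i-\zeta_i^0\|_{L^2}+1<3s\qquad\text{for every }i\in\{\pm1\}^T.
\]
By H\"older's inequality and \eqref{eq:cotype}, $\frac1T\sum_t\E\|d_t\|^2<9C_q^2T^{-2/q}s^2$. By Jensen's inequality, $\E\|\zeta_1-\E[\zeta_1|O]\|^2\le\E\|d_t\|^2$ for each $t$. Lemma \ref{lem:minimax} completes the proof.
\end{proof}

\subsection{Uniformly convex spaces}
This subsection proves the central result of the paper.

\begin{proposition}\label{prop:uc}
If $Z$ is uniformly convex, there is $C$ such that for every $T\ge2$ an $(n,C/T)$-rule exists with $n\le CT^2\log T$.
\end{proposition}

The idea is as follows. Split the batch into $T$ blocks, and estimate the centre from each. Let one further sample join each block in turn, and resample the common shift of the enlarged block. The law of this sample is preserved, so it stays bounded. On the other hand, it picks up the error of every block. Using (F4) to isolate this contribution, we shall find that the \emph{sum} of the $T$ errors is bounded, so their average is $\mathcal O(1/T)$. The blocks are not independent under a prior, but a large pool makes them behave as if they were.

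\begin{lem}\label{lem:nested}
Let $Q_0,Q_1,\dots$ be linear contractions on a uniformly convex space with $Q_iQ_j=Q_{\min(i,j)}$. For each $\eta>0$ there is $\ell$, depending only on $\eta$ and the modulus of convexity, such that for every $y$, fewer than $\ell$ indices satisfy $\|Q_iy-Q_{i-1}y\|>\eta\|y\|$. Moreover $Q_iy$ converges.
\end{lem}
\begin{proof}
Let $\|y\|=1$, and let $\delta$ be the modulus. The norms $\|Q_iy\|$ are non-decreasing and at most $1$. At an index as in the statement, $\|Q_iy\|\ge\eta/2$ and
\[
\|Q_{i-1}y\|\le\big\|\tfrac12(Q_{i-1}y+Q_iy)\big\|\le(1-\delta(\eta))\|Q_iy\|.
\]
So the norm increases by at least $\eta\delta(\eta)/2$. Applying this to subsequences shows that $Q_iy$ is Cauchy.
\end{proof}

\subsubsection{Setting}
Let $K$ be as in (F4). Let $\ell$ be given by Lemma \ref{lem:nested} for $\eta=1/8$ and the modulus in (F3). Fix $T\ge2$ and set
\[
m=\lceil2KT\rceil,\qquad\bar b=1+\ell m\lceil\log_2(2T)\rceil,\qquad n=T\bar b,\qquad r=(4K+3)/T.
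\]
Suppose, for a contradiction, that there is no $(n,r)$-rule. For each $k\ge1$, Lemma \ref{lem:minimax} gives a prior $\Pi_k$ for $M=k$ and a $1/k$-rounding $\kappa_k$.

Let the finite set $W$ consist of $[T]\times[\bar b]$, which indexes the batch, and $\bar b$ spare indices, one of which we call $*$. The pool is indexed by $\N$. Let $\Omega_k$ carry $P\sim\Pi_k$ and, given $P$, i.i.d.\ vectors $\zeta_i\sim P$ for $i\in\N\sqcup W$. Put $s_k^2=1+\E\|\zeta_1\|^2$. Let $\mathbb H$ be the ultraproduct of the spaces $L^2(\Omega_k;Z)$ along a free ultrafilter, and let
\[
z_i=(\zeta_i/s_k)_k\in\mathbb H,\qquad\text{so that }\|z_i\|\le1.
\]
A sequence of conditional expectations on the $\Omega_k$ acts on $\mathbb H$ as a contractive projection. Permutations of the indices act as isometries.

For a finite index set $I$, let $\mathcal D(I)$ be generated by the $\kappa_k(\zeta_i-\zeta_j)$ with $i,j\in I$. Let $\mathcal C(I)$ be generated by $\mathcal D(I)$ and the $\kappa_k(\zeta_i)$ with $i\in I$. For disjoint $J,I_1,\dots,I_l\subset W$, let $Q_M(J;I_1,\dots,I_l)$ be conditional expectation with respect to
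\[
\mathcal C([M]\cup J)\vee\mathcal D(I_1)\vee\dots\vee\mathcal D(I_l),
\]
acting on $\mathbb H$. By Lemma \ref{lem:nested}, it converges strongly as $M\to\infty$ to a contractive projection $Q(J;I_1,\dots,I_l)$. The tower property passes to these limits. The range $V(J;I)$ of $Q(J;I)$ is the closure of the union of the ranges of the $Q_M(J;I)$. We omit $I$ when it is empty.

For $I\subset W$ we use two operators. The first is $E_I=Q(W\setminus I;I)$, which averages over the common shift of the block $I$. The second is $S_I$, which integrates the variables $\zeta_i$, $i\in I$, against $P$. The $S_I$ are contractions with $S_IS_{I'}=S_{I\cup I'}$. We write $j$ for $\{j\}$.

\begin{lem}\label{lem:local}
Let $I,J\subset W$ be disjoint, and let $J_0\subset W$.
\begin{itemize}
\item[(a)] If $F\in V(J_0)$, then $Q(J;I)F=Q(J\cap J_0;I)F$.
\item[(b)] If $F\in V(J;I)$ and $j\in J$, then $S_jF=Q(J\setminus j;I)F$.
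\end{itemize}
\end{lem}
\begin{proof}
(a) By density, assume $F=Q_{M_0}(J_0)F$. Let $l=|J\setminus J_0|$ and $M\ge M_0$. Exchange $J\setminus J_0$ with $\{M+1,\dots,M+l\}$. This fixes $F$ and $Q_M(J\cap J_0;I)F$, and it carries $Q_M(J;I)F$ to $Q_{M+l}(J\cap J_0;I)F$. Hence
\[
\|Q_M(J;I)F-Q_M(J\cap J_0;I)F\|=\|Q_{M+l}(J\cap J_0;I)F-Q_M(J\cap J_0;I)F\|,
\]
which tends to zero as $M\to\infty$.

(b) By density, assume $F=Q_{M_0}(J;I)F$. For a pool index $i>M_0$, let $F^i\in V(J\setminus j;I)$ be obtained by exchanging $j$ and $i$. On each $\Omega_k$, given $P$ and the variables indexed by $[M_0]\cup W$, the $F^i$ are i.i.d.\ with mean $S_jF$. By (F3) their averages converge to $S_jF$, uniformly in $k$. Thus $S_jF\in V(J\setminus j;I)$. Finally, $Q(J\setminus j;I)S_j=Q(J\setminus j;I)$ by the tower property.
\end{proof}

\begin{lem}\label{lem:rules}
The following hold for all $I,J\subset W$.
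\begin{itemize}
\item[(R1)] $S_IV(J)\subset V(J\setminus I)$ and $E_IV(J)\subset V(J\cup I)$. If $I\cap J=\emptyset$, both operators are the identity on $V(J)$.
\item[(R2)] On $V(W)$ we have $S_IE_I=S_I$, and $S_jE_I=E_IS_j$ for $j\notin I$.
\item[(R3)] $z_i\in V(i)$ and $S_iz_i=0$. The element $\delta_I=z_i-E_Iz_i\in V(I)$ does not depend on $i\in I$, and $S_I\delta_I=0$.
\item[(R4)] A permutation of $W$ relabels the operators $S_I$ and $E_I$. If it fixes $J$ pointwise, it is the identity on $V(J)$.
\end{itemize}
\end{lem}
\begin{proof}
The inclusions in (R1) follow from parts (b) and (a) of Lemma \ref{lem:local}. The rest of (R1), and (R4), follow from the definitions. Iterating (b) gives $S_I=Q(W\setminus I)$ on $V(W)$, so $S_IE_I=S_I$ by the tower property. For $j\notin I$, both $S_jE_I$ and $E_IS_j$ equal $Q(W\setminus(I\cup j);I)$ on $V(W)$. For the first, use (b) and the tower property. For the second, use $S_j=Q(W\setminus j)$, then (a), then the tower property.

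The rounding errors vanish in $\mathbb H$. Hence $z_i\in V(i)$, and $E_I$ fixes $z_i-z_j$ for $i,j\in I$. Since $P$ is symmetric, $S_iz_i=0$. With (R1) and (R2) this gives (R3).
\end{proof}

For $b\le\bar b$, let $I_t^b=\{t\}\times[b]$. The sum of the errors of these blocks is
\[
Y_b=\sum_{t=1}^T\delta_{I_t^b}.
\]

\begin{lem}\label{lem:key}
If $m<b\le\bar b$, then $\|Y_b\|\le2K+4\|Y_b-Y_{b-m}\|$.
\end{lem}
\begin{proof}
Write $I_t=I_t^b$, $G_t=I_t\setminus I_t^{b-m}$, $G=\bigcup_tG_t$, $j_t=(t,b)$ and $B_t=I_t\setminus j_t$. For $f\in V(*)$, let $f[i]\in V(i)$ be its relabelled copy. By (R1) and (R4) there is a linear contraction $U$ of $V(*)$ such that
\[
(Uf)[i]=S_BE_{B\cup i}f[i]\qquad\text{whenever } B\subset W\setminus i,\ |B|=b-1 .
\]
Put $z=z_*$ and $d=z-Uz$. Then $d[i]=S_{I_t\setminus i}\,\delta_{I_t}$ for $i\in I_t$. We apply (F4) on each $\Omega_k$ conditionally on $P$ and on all variables that are not being integrated. The resulting operator bounds pass to $\mathbb H$.

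\emph{Step 1: passing one sample through all blocks.} Let
\[
\Xi=S_*E_{B_1\cup*}E_{B_2\cup*}\cdots E_{B_T\cup*}\,z,\qquad\text{so that }\|\Xi\|\le1.
\]
Fix $t$ and apply $\prod_{s\ne t}S_{B_s}$. For $s>t$, use (R2) to move $S_{B_s}$ next to $E_{B_s\cup*}$. These factors produce $U^{T-t}z$. For $s=1,\dots,t-1$ in turn, the identity $S_{B_s\cup*}E_{B_s\cup*}=S_{B_s\cup*}$ removes $E_{B_s\cup*}$. The remaining $S_{B_s}$ act trivially, by (R1). Therefore
\[
\Big(\prod_{s\ne t}S_{B_s}\Big)\Xi=S_*E_{B_t\cup*}U^{T-t}z=S_{j_t}E_{I_t}(U^{T-t}z)[j_t],
\]
where the last equality is (R4). In the same way $(\prod_sS_{B_s})\Xi=S_*z=0$. So (F4), with the blocks $B_t$ as independent variables, gives
\[
\Big\|\sum_tS_{j_t}E_{I_t}(U^{T-t}z)[j_t]\Big\|\le K.
\]

Apply $S_G$, and write $A_t=S_{G_t}E_{I_t}$. The $t$th term becomes $A_t(U^{T-t}z)[j_t]\in V(I_t\setminus G_t)$. By (R4) it is unchanged if $j_t$ is replaced by any $j\in G_t$, so we may average over these $m$ indices. Now $U^{T-t}z=z-\sum_{l=0}^{T-t-1}U^ld$, and $A_tz_j=-S_{G_t}\delta_{I_t}$ for $j\in G_t$, by (R3). Hence
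\begin{equation}\label{eq:thread}
\|S_GY_b\|\le K+\frac1m\sum_{l=0}^{T-2}\Big\|\sum_{t=1}^{T-1-l}\sum_{j\in G_t}A_t(U^ld)[j]\Big\| .
\end{equation}

\emph{Step 2: the remainder.} Fix $l$, and let $J=G_1\cup\dots\cup G_{T-1-l}$. By (R1), the double sum in \eqref{eq:thread} equals $A_1\cdots A_T\sum_{j\in J}(U^ld)[j]$. Let $B$ consist of $b-1$ spare indices. Again by (R1), the contraction $\prod_{j\in J}(S_BE_{B\cup j})$ maps $\sum_{j\in J}f[j]$ to $\sum_{j\in J}(Uf)[j]$. So the double sum has norm at most $\|\sum_{j\in J}d[j]\|$. By (R3),
\[
\sum_{j\in J}d[j]=S_{W\setminus J}\sum_{i\in W}(S_{W\setminus i}-S_W)Y_b ,
\]
and by (F4) this has norm at most $K\|Y_b\|$. As $m\ge2KT$, \eqref{eq:thread} yields $\|S_GY_b\|\le K+\frac12\|Y_b\|$.

Finally $S_GY_{b-m}=Y_{b-m}$, so $\|Y_b-S_GY_b\|\le2\|Y_b-Y_{b-m}\|$. The last two inequalities give the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uc}]
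Let $R_b=Q(\emptyset;I_1^b,\dots,I_T^b)$. These projections increase with $b$. Each $R_b$ lies between $Q(\emptyset;I_t^b)$ and $E_{I_t^b}$, which agree on $z_{(t,1)}$ by Lemma \ref{lem:local}(a). Thus
\[
Y_b=y-R_by,\qquad\text{where } y=\sum_tz_{(t,1)}.
\]
In particular, $Y_{b-m}-Y_b=(R_b-R_{b-m})Y_a$ whenever $a\le b-m$. If $a+\ell m\le\bar b$, Lemma \ref{lem:nested} gives $b\in\{a+m,a+2m,\dots,a+\ell m\}$ with $\|Y_b-Y_{b-m}\|\le\|Y_a\|/8$. For this $b$, Lemma \ref{lem:key} gives $\|Y_b\|\le2K+\frac12\|Y_a\|$. Start from $\|Y_1\|\le2T$ and repeat this $\lceil\log_2(2T)\rceil$ times. We reach $b\le\bar b$ with $\|Y_b\|\le4K+1$.

Hence there is a finite $M$ with $\|y-Q_M(\emptyset;I_1^b,\dots,I_T^b)y\|<4K+2$. For some $k\ge\max\{M,T\}$, the vector $\frac1T\sum_t\zeta_{(t,1)}$ is then at distance less than $(4K+2)s_k/T$, in $L^2(\Omega_k;Z)$, from a function of $O$. Also, $\zeta_{(1,1)}-\frac1T\sum_t\zeta_{(t,1)}$ is within $1/k\le s_k/T$ of a function of $O$. So $\|\zeta_{(1,1)}-h(O)\|_{L^2}<rs_k$ for some $h$. This contradicts the choice of $\Pi_k$.
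\end{proof}

\subsection{Banach lattices}
In a lattice there is an explicit estimator. Define
\[
\med(x_1,\dots,x_{2k-1})=\bigvee_{|A|=k}\ \bigwedge_{i\in A}x_i ,
\]
which in a function space is the pointwise median. We average such medians. For scalars, this mean of medians was used against heavy tails in \cite{ZHYW21}.

\begin{proposition}\label{prop:lattice}
Let $Z$ be a $q$-concave Banach lattice, $2\le q<\infty$, and let $k>q$ be an integer. Let $\hat\mu$ be the average of the medians of $n$ disjoint groups of $2k-1$ independent copies of $\mu+\zeta$, where $\zeta$ is symmetric. Then
\[
\E\|\hat\mu-\mu\|\le C(Z,k)\,n^{-1/2}\,\E\|\zeta\| .
\]
\end{proposition}
\begin{proof}
The median is odd and Lipschitz, and it commutes with translations. So we may take $\mu=0$. For real $\zeta$, Markov's inequality gives $\PP(|\med|>t)\le(4\E|\zeta|/t)^k$, whence $(\E|\med|^q)^{1/q}\le C\E|\zeta|$. The medians are independent and symmetric. The inequalities of Khintchine and Minkowski therefore give
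\[
(\E|\hat\mu|^q)^{1/q}\le Cn^{-1/2}\,\E|\zeta| .
\]
By (F5), this holds as a lattice inequality for any symmetric $\zeta$ with finitely many values in $Z$. By $q$-concavity,
\[
\E\|\hat\mu\|\le C\big\|(\E|\hat\mu|^q)^{1/q}\big\|\le Cn^{-1/2}\big\|\E|\zeta|\big\|\le Cn^{-1/2}\,\E\|\zeta\| .
\]
For general $\zeta$, approximate it in $L^1$ by simple functions and multiply by an independent random sign.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}\label{prop:infinite}
If $\xx^*$ has no finite cotype and $\eps<a/8$, where $a=\min\{\sigma,\sqrt{2L\Delta}\}$, then $N_\xx(\eps)=\infty$.
\end{proposition}
\begin{proof}
Consider a method making $N$ queries. Take $f_1,\dots,f_d$ from (F1) with $d=2^{N+1}$, and let
\[
j(\xi,u)=\frac L2\sum_{i=1}^df_i[u]^2-a\sum_{i=1}^d\xi_if_i[u],\qquad g=j_u.
\]
In problem $k\in[d]$, let $\xi_k=1$ and let the other $\xi_i$ be independent random signs. The derivative $\JJ_k'(u)=L\sum_if_i[u]f_i-af_k$ is $L$-Lipschitz, and $\JJ_k\ge-a^2/(2L)\ge-\Delta$. The noise is symmetric with norm at most $a$. So each problem is admissible.

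For each $u$, at most one $k$ has $\|\JJ_k'(u)\|<a/4$. The law of $N$ draws in problem $k$ has density at most $2^N$ with respect to uniform signs. Hence
\[
\frac1d\sum_{k=1}^d\PP_k\big(\|\JJ_k'(\hat u)\|<a/4\big)\le\frac{2^N}d=\frac12,
\]
and $\E\|\JJ_k'(\hat u)\|\ge a/8$ for some $k$.
\end{proof}

The next proof adapts the chain construction of \cite{ACD23,CDHS20}. The Bernoulli noise of \cite{ACD23} is not symmetric, so we use Gaussian noise and a chain of hidden directions.

\begin{proposition}\label{prop:lower}
Part (iv) of Theorem \ref{thm:main} holds.
\end{proposition}
\begin{proof}
\emph{Step 1: a Euclidean problem.} Let $\phi(x)=\sqrt{1+|x|^2}$ on $\R^d$. Let $\Psi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,\frac18]$ and to $1$ on $[\frac14,\infty)$. For unit vectors $\theta_1,\dots,\theta_T\in\R^d$ and $x=(x_1,\dots,x_T)\in\R^{dT}$, set $y_0=1$, $y_t=\langle\theta_t,\nabla\phi(x_t)\rangle\in(-1,1)$, and
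\[
F(x)=\sum_{t=1}^T\big(\phi(x_t)-\Psi(y_{t-1})(1+y_t)\big).
\]
Then $F(0)-\inf F\le2T$. The Hessian is block tridiagonal with uniformly bounded blocks, so $\nabla F$ is $C_0$-Lipschitz for an absolute constant $C_0$.

We claim that $|\nabla F(x)|\ge\frac1{16}$ if $y_T<\frac14$. Take the first $t$ with $y_t<\frac14$, and let $w=\nabla\phi(x_t)$. Since $\Psi(y_{t-1})=1$ and $\Psi'\ge0$,
\[
\nabla_{x_t}F=w-b(I-ww^\top)\theta_t\qquad\text{for some } b\ge1/\phi(x_t)=\sqrt{1-|w|^2}.
\]
If $b\le\frac13$, its norm is at least $\frac{\sqrt8-1}3$. Otherwise $-\langle\nabla_{x_t}F,\theta_t\rangle\ge\frac13(1-y_t^2)-y_t\ge\frac1{16}$. This proves the claim.

Let $p=p(x)$ be the last $t\ge0$ with $y_t>\frac18$. A query returns $\nabla F(x)$ plus independent $N(0,\frac{s^2}{2d}I)$ noise in those of the blocks $p,p+1$ that exist. This noise is symmetric, with second moment at most $s^2$. Replacing any of $\theta_{p+2},\dots,\theta_T$ by $0$ does not change the answer. Replacing $\theta_{p+1}$ by $0$ changes its mean only in the noisy blocks, by at most an absolute constant $C_1$. The relative entropy between the two answers is then at most $C_1^2d/s^2$.

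\emph{Step 2: progress is slow.} Let the $\theta_t$ be independent and uniform on the sphere. If $x$ is independent of $\theta_t$, then $\PP(y_t>\frac18)\le\gamma:=e^{-d/128}$. Consider a method making $N$ queries, and regard its output as query $N+1$.

We run it in an auxiliary game with a level $l$, initially $0$. At each query, $l$ is increased by one for as long as $l<T$ and $y_{l+1}>\frac18$. The query is then answered with $\theta_{l+2},\dots,\theta_T$ replaced by $0$. These vectors have not yet been used. So, except with probability $(N+1)T\gamma$, every query has $p(x)\le l$, and the game can be coupled to coincide with the true run.

Let $n=\lfloor s^2/(2^{11}C_1^2)\rfloor$. Call a level $l<T$ \emph{short} if it is reached and then left after at most $n$ answers. Condition on $\theta_1,\dots,\theta_l$ and on the history up to the moment level $l$ is reached. Then $\theta_{l+1}$ is still uniform. Compare the next $n$ answers, stopped on leaving the level, with the experiment in which $\theta_{l+1}$ is replaced by $0$ in the answers but not in the exit test. In that experiment the level is short with probability at most $(n+1)\gamma$. The relative entropy between the two joint laws of $\theta_{l+1}$ and the answers is at most $nC_1^2d/s^2\le d/2^{11}$. By the data processing inequality, for large $d$,
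\[
\PP(\text{level $l$ is short})\le\frac{d/2^{11}+\log2}{d/128-\log(n+1)}\le\frac18 .
\]
With probability at least $\frac34$, fewer than $T/2$ levels are short, and reaching level $T$ then takes more than $(n+1)T/2$ answers. So if $N\le Ts^2/(2^{12}C_1^2)$ and $d$ is large, the output $\hat x$ of the true run has $y_T\le\frac18$ with probability at least $\frac12$. Hence $\E|\nabla F(\hat x)|\ge\frac1{32}$ for some choice of the $\theta_t$.

\emph{Step 3: transfer to $\xx$.} Take $A\colon\R^{dT}\to\xx^*$ from (F2), and let $A^*\colon\xx\to\R^{dT}$ be the restriction of its adjoint. Set $\lambda=128\eps$, $s=\sigma/\lambda$, $T=\lfloor L\Delta/(2C_0\lambda^2)\rfloor$, and
\[
\JJ(u)=\frac{C_0\lambda^2}{L}F(x),\qquad x=\frac{L}{C_0\lambda}A^*u .
\]
Here $T\ge1$ if $c$ is small. We have $\JJ'(u)=\lambda A\nabla F(x)$, and we answer a query by applying $\lambda A$ to the Euclidean answer. This problem is admissible, and a method for it induces one for $F$. If $N\le Ts^2/(2^{12}C_1^2)$, then Step 2 gives $\E\|\JJ'(\hat u)\|\ge\lambda/64>\eps$.
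\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (i) and (iv) are Propositions \ref{prop:infinite} and \ref{prop:lower}. By Proposition \ref{prop:descent}, the other parts only require location exponents. For (ii), apply Lemma \ref{lem:amplify} to the rule of Proposition \ref{prop:cotype} with $T$ large. If $\xx$ is superreflexive, give $\xx^*$ an equivalent uniformly convex norm, which is a dual norm by reflexivity. Proposition \ref{prop:uc} and Lemma \ref{lem:amplify} then give the exponents
\[
\frac{\log(2CT^2\log T)}{\log\big(T/(\sqrt2\,C)\big)}\longrightarrow2\qquad\text{as }T\to\infty .
\]
The lattice case follows from (F5) and Proposition \ref{prop:lattice}.
\end{proof}

\begin{remark}
The rules of Propositions \ref{prop:cotype} and \ref{prop:uc} come from compactness. They bound the number of samples, and say nothing about arithmetic cost. Part (iv) concerns the model of Definition \ref{def:N}, where $g$ need not be smooth in $u$ and each draw is used once. Part (i) holds even for convex quadratic $j$ and for methods that see each function $j(\xi,\cdot)$ in full.
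\end{remark}

\section{Applications}\label{sec:app}

The noise is symmetric whenever $j_u$ depends affinely on data whose law is symmetric about its mean. Examples are a Gaussian load in an energy functional, and a Gaussian target in a tracking functional with a deterministic, possibly nonlinear, state equation. In the PDE experiments of \cite{CH23} the data enter nonlinearly, and we do not claim symmetry there.

\subsection{Application 1 (one sample per step)}
We return to the sign of $\KK_n$. As in \cite{CH23}, suppose here that the iterates are measurable and that exact directions are available, so that $\|v_n\|\le1$ and $g_n[v_n]=-\|g_n\|$ for $g_n=g(\xi_n,u_n)$.

\begin{proposition}\label{prop:single}
For an admissible problem in any Banach space, $\KK_n\le0$. Suppose in addition that $\eps\le\sigma$ and that, for some $\alpha>0$,
\begin{equation}\label{eq:2conv}
\tfrac12\big(\|z+\mu\|^2+\|z-\mu\|^2\big)\ge\|z\|^2+\alpha\|\mu\|^2\qquad\text{for all } z,\mu\in\xx^*.
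\end{equation}
Let $u_1=0$ and $u_{n+1}=u_n+t\|g_n\|v_n$, with $t=\alpha\eps^2/(8L\sigma^2)$. If $N\ge64L\Delta\sigma^2\alpha^{-2}\eps^{-4}$, then a uniformly chosen iterate among the first $N$ solves \eqref{eq:prob}.
\end{proposition}
\begin{proof}
Condition on $\mathcal F_n$, and write $\mu=\JJ'(u_n)$ and $g_n=\mu+\zeta$. Then $\mu[v_n]\le\|\zeta\|-\|g_n\|$. By symmetry, $\E\|g_n\|=\frac12\E(\|\zeta+\mu\|+\|\zeta-\mu\|)\ge\E\|\zeta\|$. So $\KK_n\le0$.

Similarly $\|g_n\|\mu[v_n]\le\frac12(\|\zeta\|^2-\|g_n\|^2)$, which has expectation at most $-\frac\alpha2\|\mu\|^2$ by \eqref{eq:2conv}. Therefore
\[
\E[\JJ(u_{n+1})|\mathcal F_n]\le\JJ(u_n)-\tfrac12t\alpha\|\mu\|^2+Lt^2(\|\mu\|^2+\sigma^2).
\]
Since $Lt\le\alpha/4$, summation gives $\E\|\JJ'(\hat u)\|^2\le4\Delta/(t\alpha N)+4Lt\sigma^2/\alpha\le\eps^2$.
\end{proof}

\subsection{Application 2 (Lebesgue and Sobolev spaces)}
Let $D\subset\R^d$ be a bounded domain. For $\xx=L^p(D)$ with $1<p\le\infty$, and for $\xx=C(\overline D)$, the dual is a lattice of finite cotype. Hence
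\[
N_\xx(\eps)\asymp L\Delta\sigma^2\eps^{-4},
\]
and this is attained by taking pointwise medians of small groups of derivatives before averaging. For $\xx=L^1(D)$ the dual has no finite cotype, and $N_\xx(\eps)=\infty$.

The spaces $W^{k,p}(D)$ with $1<p<\infty$ are superreflexive. So are their closed subspaces and quotients, which need not be lattices. All the infinite-dimensional ones have complexity $\eps^{-4+o(1)}$.

For $2\le p<\infty$, inequality \eqref{eq:2conv} holds in the dual of $L^p$ with $\alpha=1/(p-1)$ \cite{BCL94}. It therefore holds in the dual of $L^p(D;\R^d)$, which embeds isometrically in a scalar $L^{p/(p-1)}$ space. It also passes to quotients, as one sees by lifting $z+\mu$ and $z-\mu$. Proposition \ref{prop:single} thus applies to $W_0^{1,p}(D)$, with norm $\|\nabla u\|_{L^p}$, and to all of its finite element subspaces. It gives $\mathcal O(p^2L\Delta\sigma^2\eps^{-4})$ samples, independently of the mesh.

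\subsection{Application 3 (Lipschitz and spectral norms)}
The shape optimization method of \cite{DHH22} descends in $W^{1,\infty}$. Let $\xx_h$ be the space of piecewise linear finite elements vanishing on the boundary of a triangulated domain, with norm $\|\nabla u\|_{L^\infty}$. Suppose that each cell has at least a fraction $\omega$ of the total volume. For $p=\max\{2,\log(1/\omega)\}$, this norm is within a factor $e$ of the normalized $L^p$ norm of $\nabla u$. Application 2 then gives
\[
N_{\xx_h}(\eps)\le C\log^2(e/\omega)\,L\Delta\sigma^2\eps^{-4}
\]
with an absolute constant $C$.

For matrices with the spectral norm, the dual is a contractively complemented subspace of the trace class, which has cotype $2$ \cite{TJ74}. So \eqref{eq:upper} holds with $C$ and $\beta$ independent of the size of the matrices. Without symmetry, no such bound exists \cite[Theorem 3.7]{HPS26}.

\section{Conclusion}\label{sec:conc}

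Under symmetric noise, stationary points can be found with a bounded number of samples exactly when $\xx^*$ has finite cotype. The optimal exponent is the Hilbertian one in every infinite-dimensional superreflexive space, and whenever the dual is an infinite-dimensional lattice of finite cotype. Several questions are not settled here.
\begin{itemize}
\item We do not know whether the exponent is $4$ for every dual of finite cotype. Proposition \ref{prop:uc} uses both uniform convexity and $K$-convexity, and the trace class is a natural test case.
\item We do not know whether $\beta=2$ is attained in every superreflexive space. An explicit estimator in that generality would also be of interest.
\item If each $j(\xi,\cdot)$ is smooth and draws can be reused, variance reduction gives the exponent $3$ in Hilbert space; see \cite{ACD23}. One may ask whether a suitable symmetry hypothesis extends this to all superreflexive spaces.
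\end{itemize}

\end{document}
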